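# The Price of Separation in Sequential Joint Detection and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random scalar observed in Gaussian noise must be detected and, when detected, estimated. The optimum detector for this task is known to depend on the estimator. We ask how much longer one must observe if a plain likelihood ratio test is used instead, and we show that a universal factor $K$ in the observed energy suffices. With that much energy, for every prior, the Neyman–Pearson test followed by the posterior mean matches any joint scheme in false alarm probability, miss probability and mean squared error simultaneously. We identify the smallest such factor through a supremum over two real parameters and prove that $2.57<K<3$. We also characterize the priors that need no extra energy, and show that no finite factor exists for a two-dimensional parameter.

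## 1. Introduction

Let pairs $(y_t,h_t)$ arrive one at a time, with
$$y_t=xh_t+w_t,\qquad t=1,2,\ldots,\tag{1}$$
where $h_t$ is an observed gain and $w_t$ is noise. The amplitude $x$ obeys one of the hypotheses
$$\mathsf H_0:\ x=0,\qquad\qquad \mathsf H_1:\ x\sim\pi .$$
A receiver must decide whether a signal is present and, if so, report its amplitude.

Yilmaz, Moustakides and Wang (2013) solved this problem for a Gaussian prior and for stopping times that depend only on the gains. Their scheme stops when the energy $\sum h_t^2$ reaches a threshold, and its detector multiplies the likelihood ratio by a function of the estimate. They conclude that designing the detector and the estimator separately is suboptimal. Our question is *how suboptimal it can be*, measured by the energy collected before stopping.

Coupled detectors go back to Middleton and Esposito (1968). Further optimum schemes were derived by Moustakides et al. (2012) for fixed samples, by Yilmaz, Li and Wang (2014) for general sequential models, and by Reinhard, Fauß and Zoubir (2018) for the expected sample size. In this literature, which is surveyed by Reinhard and Zoubir (2026), the loss due to separation is asserted qualitatively or evaluated in numerical examples. We know of no earlier bound that is uniform over priors.

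We obtain the best possible bound of this kind (Theorem 1). With constant gains it implies that a separated scheme with three times as many samples is at least as good as any joint scheme, in each of the three errors. The best factor exceeds $2.57$. Theorem 2 shows that the factor is $1$ for a class of priors that includes the scalar Gaussian ones, and that it is unbounded over Gaussian priors in the plane.

The competing strategies are triplets $(T,d_T,\hat x_T)$ made of a stopping time, a decision in $\{0,1\}$ and an estimate. Let $\mathscr H_t=\sigma\{h_1,\ldots,h_t\}$.

**Assumptions.** i) The noise is i.i.d. $\mathcal N(0,1)$, and $x$, $\{w_t\}$, $\{h_t\}$ are independent. ii) The prior $\pi$ is any probability measure on $\mathbb R$ with finite second moment. iii) $\sum_t h_t^2=\infty$ almost surely. iv) $T$ is a finite $\{\mathscr H_t\}$-stopping time, while $d_T$ and $\hat x_T$ may use all data up to $T$ and may be randomized.

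We write $\mathsf P_i,\mathsf E_i$ for probability and expectation under $\mathsf H_i$. The standard Gaussian density and cdf are $\phi$ and $\Phi$, and we put $\bar\Phi=1-\Phi$ and $a^+=\max\{a,0\}$.

Several ingredients are borrowed. Decomposing a loss into threshold losses is standard (Schervish (1989), Ehm et al. (2016)). The single-crossing comparison of one-sided tests comes from Karlin and Rubin (1956) and Lehmann (1988). Comparing a simple rule that has more resources with an optimum rule is in the spirit of Bulow and Klemperer (1996).

## 2. Problem formulation

Following Yilmaz, Moustakides and Wang (2013), we measure a triplet by three conditional errors:
$$\mathcal E_0=\mathsf P_0(d_T=1|\mathscr H_T),\qquad \mathcal E_1=\mathsf P_1(d_T=0|\mathscr H_T),\qquad \mathcal E_e=\mathsf E_1[(d_T\hat x_T-x)^2|\mathscr H_T].$$
Their problem is to minimize $T$, for each realization of the gains, subject to
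$$c_0\mathcal E_0+c_1\mathcal E_1+c_e\mathcal E_e\le C.\tag{2}$$

From now on we condition on the gains. Put $U_t=\sum_{n\le t}h_n^2$ and $V_t=\sum_{n\le t}h_ny_n$. At energy $U=U_T$ the statistic $V=V_T\sim\mathcal N(xU,U)$ is sufficient. Define
$$\Lambda_U(v)=\int e^{vx-Ux^2/2}\,\pi(dx),\qquad Q_U=\frac{(\Lambda_U')^2}{\Lambda_U}.$$
The likelihood ratio is $\Lambda_U(V)$, and the posterior mean under $\mathsf H_1$ is $\Lambda_U'(V)/\Lambda_U(V)$. Conditioning on the data gives
$$\mathcal E_e\ge\int x^2\,\pi(dx)-\mathsf E_0[Q_U(V)\,d_T],\tag{3}$$
with equality for the posterior mean. Hence the optimum joint detector compares $c_1\Lambda_U+c_eQ_U$ with $c_0$.

We call a triplet *separated* if it estimates by the posterior mean and decides by comparing $\Lambda_U(V)$ with an $\mathscr H_T$-measurable threshold, ties being randomized. We seek the smallest factor by which the energy must grow for separated triplets to match all others.

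The answer comes from measures with two atoms. For $A,B>0$ let
$$\Lambda_{A,B}(v)=\frac{(e^B-1)e^{-Av}+(1-e^{-A})e^{Bv}}{e^B-e^{-A}},\qquad f=\sqrt{\Lambda_{A,B}} .$$
The function $f$ is strictly convex, $f(0)=f(1)=1$, and $f'(v)\to\infty$ as $v\to\infty$. So there is a unique number $\theta(A,B)$ with $f'(1-\theta(A,B))=-f'(0)$. Set
$$\theta=\sup_{A,B>0}\theta(A,B),\qquad s=\frac1{1-2\theta},\qquad K=s^2 .\tag{4}$$

## 3. Optimum factor

When $\pi$ charges both signs, a likelihood ratio test and the joint detector both accept $\mathsf H_0$ on an interval. At a given level they differ in how they divide the false alarms between the two tails. After bounding $\theta$, we control $Q$ inside the acceptance interval of a likelihood ratio test. We then show that the energy factor $K$ pays for any transfer of false alarms from one tail to the other.

### 3.1. Size of the constant

**Lemma 1.** *We have $0.1883<\theta\le0.21$. Consequently $1.6<s<1.73$ and $2.57<K<3$.*

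*Proof.* Let $\rho_t(v)=te^{tv}/(e^t-1)$. Then $\Lambda_{A,B}'$ is a positive multiple of $\rho_B-\rho_{-A}$. Thus $v\le1-\theta(A,B)$ is equivalent to
$$\rho_B(v)-\rho_{-A}(v)\le f(v)\,[\rho_{-A}(0)-\rho_B(0)],\tag{5}$$
where the bracket is positive. As $A\to0$, both $f$ and $\rho_{-A}$ tend to $1$, so
$$\theta(A,B)\to1-\frac1B\log\Big(\frac{2(e^B-1)}B-1\Big).$$
At $B=4.6$ this limit is $0.1884\ldots$, which gives the lower bound.

For the upper bound we prove (5) at $v=0.79$. The function $1.87(e^t-1)-te^{vt}-0.87t$ has a double zero at $t=0$. It is convex, because
$$\max_t\,(2v+v^2t)e^{-0.21t}=\frac{v^2}{0.21}\,e^{0.42/v-1}<1.87 .$$
It is therefore nonnegative, and division by $e^t-1$ yields
$$\rho_B(v)+0.87\rho_B(0)\le1.87\le\rho_{-A}(v)+0.87\rho_{-A}(0).\tag{6}$$
This proves (5) if $f(v)\ge0.87$. Otherwise it suffices to show that
$$\rho_B(v)+0.87\rho_B(0)\le S:=\rho_{-A}(v)+f(v)\rho_{-A}(0).\tag{7}$$

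By the Cauchy–Schwarz inequality and the concavity of $t^{0.895}$,
$$f(v)=f(v)f(1)\ge\Lambda_{A,B}(0.895)\ge e^{-0.895A}+(1-e^{-A})\,\omega,\qquad \omega=\frac{e^{0.895B}-1}{e^B-1}.$$
With $c=0.3425$, convexity of $\rho_{-A}$ then gives $S\ge2\rho_{-A}(\frac12+c)+A\omega$. Since $3c^2/8>1/24$,
$$\rho_{-A}(\tfrac12+c)=e^{-cA}\frac{A/2}{\sinh(A/2)}\ge e^{-cA-A^2/24}\ge q^{4/3},\qquad q=(1-3cA/4)^+ .$$
Hence, for any $0\le\mu\le\omega/(2c)$, Young's inequality gives
$$S\ge2q^{4/3}+\tfrac83\mu(1-q)\ge\tfrac83\mu-\tfrac23\mu^4 .$$

Note that $\omega$ decreases in $B$. If $B\le5.5$ we may take $\mu=0.81$. Then $S>1.87$, and (7) follows from (6).

If $B>5.5$, put $p=e^{-0.105B}<0.57$. We may take $\mu=1.44p$, while the left side of (7) equals
$$Bp^2\,\frac{1+0.87e^{-0.79B}}{1-e^{-B}}\le9.7\,p^2\log(1/p).$$
So we need $F(p):=9.7p\log(1/p)+2.87p^3\le3.84$. This holds because $F$ is concave on $(0,0.57]$, with $F(0.44)<3.75$ and $|F'(0.44)|<0.1$. ∎

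### 3.2. Estimation inside an acceptance interval

For a nonzero finite measure $\nu$ with a first moment, define
$$\mathcal Q(\nu)=\frac{\big((\int x\,d\nu)^+\big)^2}{\nu(\mathbb R)}=\sup_{\eta\ge0}\int\eta(2x-\eta)\,d\nu=2\int_0^\infty\Big(\int(x-\eta)\,d\nu\Big)^{+}d\eta .\tag{8}$$
Suppose that $\Lambda(v)=\int e^{vx}\nu(dx)$ is finite for all $v$. We split $Q=(\Lambda')^2/\Lambda$ into $Q^\uparrow=Q\,\mathbb 1_{\{\Lambda'>0\}}$ and $Q^\downarrow=Q\,\mathbb 1_{\{\Lambda'<0\}}$, so that $Q^\uparrow(v)=\mathcal Q(e^{vx}\nu)$. Since $\sqrt\Lambda$ is convex, $Q^\uparrow$ is nondecreasing and $Q^\downarrow$ is nonincreasing.

We use two classical facts.

- Finitely many integrals of integrable functions can be matched by a finitely supported measure (Richter (1957)).
- Let $u_0,\ldots,u_3$ and $u_0,\ldots,u_4$ be Chebyshev systems with positive determinants on a compact interval. Among measures on that interval with given integrals of $u_0,\ldots,u_3$, the integral of $u_4$ is minimized by a measure with at most two atoms (Markov–Krein; see Karlin and Studden (1966), Chapters II and III).

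**Lemma 2.** *Let $\Lambda$ be nonconstant, let $l<r$ satisfy $\Lambda(r)\le\Lambda(l)$, and put $r_0=r-\theta(r-l)$.*

*(i) $Q^\uparrow(v)\le Q^\downarrow(l)$ for all $v\le r_0$.*

*(ii) Let $n\ge0$ satisfy $\int(1+|x|)n\,d\nu<\infty$, and $n(x)\le e^{r_0x}$ for $x>0$. Suppose that for some $v\le r_0$ and $X\in[0,\infty]$ we have $n(x)\ge e^{vx}$ for $x\le X$ and $n(x)=0$ for $x>X$. Then $\mathcal Q(n\nu)\le Q^\downarrow(l)$.*

*Proof.* Strict convexity gives $\Lambda'(l)<0$.

(i) After an affine change of variable, $l=0$ and $r=1$. We may assume $\Lambda'(v)>0$, so that $0<v<1$. Apply the two facts above to the functions $1,\ x,\ e^{vx},\ xe^{vx},\ e^x$. This replaces $\nu$ by a measure with at most two atoms, preserving $\Lambda$ and $\Lambda'$ at $0$ and at $v$, without increasing $\Lambda(1)$.

Since $\Lambda'$ changes sign, there are two atoms, of opposite signs. The new $\Lambda$ therefore returns to the value $\Lambda(0)$ at some $r'\ge1$, and $\Lambda(r'\,\cdot)$ is a multiple of some $\Lambda_{A,B}$. The claim follows from $v/r'\le1-\theta\le1-\theta(A,B)$.

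(ii) Let $\eta$ be the mean of the normalized measure $n\nu$. We may assume $\eta>0$, and clearly $\eta\le X$. Write $\Lambda=M_1+M_2$, where $M_1$ comes from $x\le\eta/2$ and $M_2$ from $x>\eta/2$. Put $\Gamma_i=2\eta M_i'-\eta^2M_i$. The bounds on $n$ give
$$\mathcal Q(n\nu)=\int\eta(2x-\eta)\,n\,d\nu\le\Gamma_1(v)+\Gamma_2(r_0).$$

On $(-\infty,l]$ we have $M_1'\le\Lambda'<0$, and so $\Gamma_1'=2\eta M_1''-\eta^2M_1'>0$. We may thus replace $v$ by a maximizer of $\Gamma_1$ over $(-\infty,r_0]$, which lies in $(l,r_0]$. Let $\delta=r_0-v$. If $\delta>0$, then $\Gamma_1'(v)=0$, so $M_1'(v)\ge0$ and $M_1$ is nondecreasing on $[v,\infty)$. Whether or not $\delta>0$, it follows that $M_1(r-\delta)\le M_1(r)$.

Now consider the Laplace transform $\tilde\Lambda(t)=M_1(t)+M_2(t+\delta)$. Both $M_2$ and $M_2'$ are nondecreasing, so
$$\tilde\Lambda(r-\delta)\le\Lambda(r)\le\Lambda(l)\le\tilde\Lambda(l),\qquad\tilde\Lambda'(l)\ge\Lambda'(l).$$
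Moreover $v\le(r-\delta)-\theta(r-\delta-l)$. By (8) and part (i) on $[l,r-\delta]$,
$$\Gamma_1(v)+\Gamma_2(r_0)=2\eta\tilde\Lambda'(v)-\eta^2\tilde\Lambda(v)\le\tilde Q^\uparrow(v)\le\tilde Q^\downarrow(l)\le Q^\downarrow(l).\qquad∎$$

### 3.3. Transfer of false alarms

We now compare the energies $1$ and $K=s^2$. At these energies the statistic $Z=V/\sqrt U$ is $\mathcal N(x,1)$ and $\mathcal N(sx,1)$ respectively. Fix an interval $[-\bar z,z]$ of length $2m>0$. With $l=-s\bar z$ and $r=sz$, the identity $2\theta s=s-1$ turns the point $r_0$ of Lemma 2 into
$$r_0=sz-(s-1)m=z+\tfrac12(s-1)(z-\bar z).$$
Define
$$z_*=\min\{z,\bar z\},\qquad X_\zeta=\frac{z-\zeta}{s-1},\qquad e_\zeta(x)=e^{\zeta x+(s^2-1)x^2/2},$$
and, with a signed integral,
$$N_u(x)=e^{s^2x^2/2}\,[\Phi(z-sx)-\Phi(u-x)]=\int_u^{z-(s-1)x}e_\zeta(x)\phi(\zeta)\,d\zeta .\tag{9}$$

**Lemma 3.** *Let $u<z$ satisfy $\Phi(z)-\Phi(u)\le\bar\Phi(\bar z)$, and put $\psi(x)=e^{-r_0x}N_u(x)$.*

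*(i) If $u<z_*$, then $\psi$ is nonincreasing on $[X_{z_*},X_u]$.*

*(ii) If $z\le\bar z$, then $\psi(x)\ge\psi(0)$ for $x<0$.*

*Proof.* Write $\beta=z-(s-1)x$. We twice use the fact that, among intervals of equal length, the one centered closer to $0$ has the larger Gaussian measure.

(i) Here $x\ge0$ and $u\le\beta\le z_*$. Put $k=m-\beta$ and $\lambda=k+x$. Since $2k=(z-\beta)+(\bar z-\beta)$, we have $2k\ge|z-\bar z|$ and $2k\ge(s-1)x$. By Lemma 1,
$$0\le\lambda\le\frac{s+1}{s-1}\,k\le\frac{13}3k .$$
Differentiating (9) and substituting $\zeta=\beta-t$ shows that $\psi'(x)\le0$ if and only if
$$\int_0^{\beta-u}\Big(\lambda-\frac t{s-1}\Big)e^{(m-\lambda)t-t^2/2}\,dt\le1 .\tag{10}$$
If $(s-1)m\lambda\le1$, then $\lambda-t/(s-1)\le\lambda(1-mt)\le\lambda e^{-mt}$, and (10) follows.

Otherwise $2mk>2/(s+1)>\log2$. The inequality $2k\ge|z-\bar z|$ gives $\Phi(\beta)-\Phi(\beta-2m)\le\Phi(z)-\Phi(-\bar z)$, and the right side is at most $\Phi(u)$ by hypothesis. Therefore
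$$\int_0^{\beta-u}e^{\beta t-t^2/2}dt=\frac{\Phi(\beta)-\Phi(u)}{\phi(\beta)}\le\frac{\bar\Phi(m+k)}{\phi(m-k)}\le\frac{e^{-2mk}}{m+k}<\frac1{2(m+k)} .$$
Let $\ell(a,a')=(a-a')/\log(a/a')$ denote the logarithmic mean, with $\ell(a,a)=a$. The last bound equals $\int_0^{t_1}e^{\beta t}dt$ for $t_1=1/\ell(2k+2m,\,k+3m)$. Thus the function
$$e^{\beta t}\mathbb 1_{\{t<t_1\}}-e^{\beta t-t^2/2}\mathbb 1_{\{t<\beta-u\}},\qquad t>0,$$
has nonnegative integral, is nonnegative before $t_1$, and is nonpositive after $t_1$. Its integral against $e^{-xt}$ is then also nonnegative. As $\beta-x=m-\lambda$, the left side of (10) is at most $\lambda\int_0^{t_1}e^{(m-\lambda)t}dt$.

This last quantity is at most $1$ exactly when $t_1\le1/\ell(\lambda,m)$. The inequalities $\sqrt{aa'}\le\ell(a,a')\le(\sqrt a+\sqrt{a'})^2/4$ (Carlson (1972)) give
$$\ell(\lambda,m)\le\tfrac5{16}\lambda+\tfrac54m\le\sqrt2\,(k+m)\le\ell(2k+2m,\,k+3m),$$
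as required.

(ii) Now $\delta=\beta-z>0$. In (9) we have $e_\zeta(x)\ge e_\beta(x)$, whence
$$\psi(x)\ge e^{-\delta(\bar z-\beta)/2}\,[\Phi(\beta)-\Phi(u)] .$$
Since $\psi(0)=\Phi(z)-\Phi(u)$, this settles the case $\beta\ge\bar z$. If $\beta<\bar z$, then $[z,\beta]\subset[-\bar z,\bar z]$, so $\Phi(\beta)-\Phi(z)\ge\Phi(\bar z)-\Phi(\bar z-\delta)$. Using the hypothesis on $u$ and the decrease of $\bar\Phi/\phi$, we get
$$\frac{\Phi(\beta)-\Phi(u)}{\Phi(z)-\Phi(u)}\ge\frac{\bar\Phi(\bar z-\delta)}{\bar\Phi(\bar z)}\ge e^{\delta(\bar z-\delta/2)}\ge e^{\delta(\bar z-\beta)/2},$$
where the last step uses $z+\bar z>0$. ∎

The next lemma is the central comparison. It limits what a test at energy $1$ can gain by enlarging its right tail beyond that of a likelihood ratio test at energy $K$.

**Lemma 4.** *(i) For every $b$,*
$$\int_b^\infty Q_1^\uparrow(\zeta)\phi(\zeta)\,d\zeta\le\int_b^\infty Q_K^\uparrow(s\zeta)\phi(\zeta)\,d\zeta .$$

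*(ii) Suppose that $\pi$ charges both signs and that $\Lambda_K(-s\bar z)=\Lambda_K(sz)$. Put $\tau=Q_K(-s\bar z)$. If $0\le\Phi(z)-\Phi(b)\le\bar\Phi(\bar z)$, then*
$$\int_b^\infty Q_1^\uparrow(\zeta)\phi(\zeta)\,d\zeta\le\int_z^\infty Q_K(s\zeta)\phi(\zeta)\,d\zeta+\tau\,[\Phi(z)-\Phi(b)] .$$

*Proof.* For $\sigma\in\{1,s\}$ let $D_\sigma(\eta,\zeta)=\int(x-\eta)\phi(\zeta-\sigma x)\,\pi(dx)$. By (8),
$$Q^\uparrow_{\sigma^2}(\sigma\zeta)\phi(\zeta)=2\int_0^\infty D_\sigma(\eta,\zeta)^+\,d\eta .\tag{11}$$
Fix $\eta>0$. The posterior mean is nondecreasing in $\zeta$, so for some $u\in[b,\infty]$,
$$I(\eta):=\int_b^\infty D_1(\eta,\zeta)^+d\zeta=\int(x-\eta)\,\bar\Phi(u-x)\,\pi(dx).$$
Let $u'=u+(s-1)\eta$. The product $(x-\eta)[\bar\Phi(u'-sx)-\bar\Phi(u-x)]$ is nonnegative, so
$$I(\eta)\le\int_{u'}^\infty D_s(\eta,\zeta)^+d\zeta .\tag{12}$$
Since $u'\ge b$, integration in $\eta$ proves (i).

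For (ii) let $\nu=e^{-s^2x^2/2}\pi$, whose Laplace transform is $\Lambda_K$. We define weights $n_\zeta$ for $\zeta<z$ as follows.

- If $z\le\bar z$, let $n_\zeta(x)=e^{r_0x}$.
- If $\bar z\le\zeta<z$, let $n_\zeta(x)=e_\zeta(x)\mathbb 1_{\{x\le X_\zeta\}}$.
- If $\zeta<\bar z<z$, let $n_\zeta=n_*$. Here $n_*(x)$ equals $e_{\bar z}(x)$ for $x\le X_{\bar z}$ and $e^{r_0x}$ for $x\ge X_{\bar z}$; the two expressions agree at $X_{\bar z}$.

For $\bar z\le\zeta<z$ and $0<x\le X_\zeta$ we have
$$\zeta+\tfrac12(s^2-1)x\le z+\tfrac12(s-1)(z-\zeta)\le r_0 .$$
Hence all these weights satisfy the hypotheses of Lemma 2(ii), with $(v,X)$ equal to $(r_0,\infty)$, $(\zeta,X_\zeta)$ and $(\bar z,\infty)$ respectively. Consequently $\mathcal Q(n_\zeta\nu)\le\tau$. In view of (8) and (11), it now suffices to prove that for every $\eta>0$,
$$I(\eta)\le\int_z^\infty D_s(\eta,\zeta)^+d\zeta+\int_b^z\Big(\int(x-\eta)\,n_\zeta\,d\nu\Big)^{+}\phi(\zeta)\,d\zeta .\tag{13}$$

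If $u'\ge z$, this follows from (12). Otherwise $0<\eta<X_u$, and $u$ satisfies the hypothesis of Lemma 3 because $u\ge b$. By (9),
$$I(\eta)=\int_z^\infty D_s(\eta,\zeta)\,d\zeta+\int(x-\eta)N_u\,d\nu .$$
So (13) follows once we find numbers $\kappa_\zeta\in[0,1]$, not depending on $x$, such that
$$(x-\eta)N_u(x)\le(x-\eta)\int_u^z\kappa_\zeta\,n_\zeta(x)\phi(\zeta)\,d\zeta\qquad\text{for all }x.\tag{14}$$

*Case $z\le\bar z$.* By Lemma 3, $\psi\ge\psi(0)$ on $(-\infty,0)$ and $\psi$ is nonincreasing on $[0,X_u]$. It vanishes at $X_u$ and is negative beyond. Thus $(x-\eta)\psi(x)\le(x-\eta)\psi(\eta)$ for all $x$. This is (14) with $\kappa_\zeta=\psi(\eta)/\psi(0)$.

*Case $\bar z<z$.* From (9),
$$(x-\eta)N_u(x)\le(x-\eta)\int_u^ze_\zeta(x)\mathbb 1_{\{x\le X_\zeta\}}\phi(\zeta)\,d\zeta .$$
Indeed, there is equality for $0\le x\le X_u$, and for other $x$ we have dropped a nonpositive term. Take $\kappa_\zeta=1$ for $\zeta\ge\bar z$. If $u\ge\bar z$, this gives (14).

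If $u<\bar z$, let $P(x)$ be the part of the last integral over $(u,\bar z)$. Then
$$\frac{P(x)}{n_*(x)}=\begin{cases}\int_u^{\bar z}e^{(\zeta-\bar z)x}\phi(\zeta)\,d\zeta,&x\le X_{\bar z},\\ \psi(x),&X_{\bar z}\le x\le X_u,\\ 0,&x\ge X_u .\end{cases}$$
This ratio is continuous, is nonincreasing by Lemma 3(i), and equals $\Phi(\bar z)-\Phi(u)$ at $x=0$. Hence (14) holds if, for $\zeta<\bar z$, we let $\kappa_\zeta$ be the value of the ratio at $\eta$ divided by its value at $0$. ∎

### 3.4. Optimum energy factor

We can now answer the question of Section 2.

**Theorem 1.** *Let $K$ be given by (4).*

*(i) For any prior and any triplet $(T,d_T,\hat x_T)$, let*
$$T'=\inf\{t\ge T:\ U_t\ge KU_T\}.$$
*Consider the separated triplet that stops at $T'$ and has the same $\mathcal E_0$ as the given triplet. For almost every realization of the gains, neither its $\mathcal E_1$ nor its $\mathcal E_e$ exceeds that of the given triplet. In particular, it satisfies (2) for all nonnegative weights for which the given triplet does.*

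*(ii) For every $K'<K$ there are a two-point prior and positive numbers $c_0,c_1,c_e,C,\gamma$ with the following property. Constraint (2) can be met whenever $U_T\ge\gamma$, but no separated triplet meets it with $U_T\le K'\gamma$.*

*Proof.* (i) The case $U_T=0$ is trivial. By adding noise to the sufficient statistic, any rule can be reproduced at a larger energy. We may therefore suppose that the given rule operates at energy $U_{T'}/K$, and rescale $x$ so that this energy is $1$.

Reproducing the rule at energy $K$ and applying the Neyman–Pearson lemma gives the claim for $\mathcal E_1$. The same reproduction gives the claim for $\mathcal E_e$ if $\alpha:=\mathcal E_0$ is $0$ or $1$. It also does so if $\pi$ is carried by $[0,\infty)$ or by $(-\infty,0]$. For such priors $Q_K$ is a nondecreasing function of $\Lambda_K$, so the likelihood ratio test minimizes the right side of (3) at its level.

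In the remaining case the separated test accepts $\mathsf H_0$ when $Z\in[-\bar z,z]$, where
$$\Lambda_K(-s\bar z)=\Lambda_K(sz),\qquad\bar\Phi(z)+\bar\Phi(\bar z)=\alpha .$$
Let $\bar\Phi(b)$ and $\bar\Phi(\bar b)$ be the false alarm probabilities that the given test spends on $\{\Lambda_1'\ge0\}$ and on $\{\Lambda_1'<0\}$ respectively. They also add up to $\alpha$. Monotonicity of $Q_1^\uparrow$ and $Q_1^\downarrow$ gives
$$\mathsf E_0[Q_1(Z)d_T]\le\int_b^\infty Q_1^\uparrow\phi\,d\zeta+\int_{-\infty}^{-\bar b}Q_1^\downarrow\phi\,d\zeta .\tag{15}$$
Changing the sign of $x$ if necessary, assume $b\le z$. Then
$$\Delta:=\Phi(z)-\Phi(b)=\bar\Phi(\bar z)-\bar\Phi(\bar b)\in[0,\bar\Phi(\bar z)].$$

By Lemma 4(ii), the first integral in (15) is at most $\int_z^\infty Q_K(s\zeta)\phi\,d\zeta+\tau\Delta$. We also have $Q_K(s\zeta)\ge\tau$ for $\zeta\le-\bar z$. By the mirror image of Lemma 4(i), the second integral is therefore at most
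$$\int_{-\infty}^{-\bar b}Q_K(s\zeta)\phi\,d\zeta\le\int_{-\infty}^{-\bar z}Q_K(s\zeta)\phi\,d\zeta-\tau\Delta .$$
The terms $\tau\Delta$ cancel, and (3) completes the proof of (i).

(ii) Assume $K'\ge1$, and choose $A,B$ with $1-2\theta(A,B)<1/\sqrt{K'}$. Let $\pi$ be the prior on $\{-A/2,B/2\}$ for which $\Lambda_0(v)$ is proportional to $\Lambda_{A,B}((1+v)/2)$. Pick $v_1,v_2$ with
$$1-2\theta(A,B)<v_1,\qquad v_1\sqrt{K'}<v_2<1 .$$
Then $\Lambda_0(-1)=\Lambda_0(1)$, $\Lambda_0'(v_1)>0$ and $Q_0(v_1)>Q_0(-1)$. Take $c_e=1$, and choose $c_0,c_1>0$ so that $R=c_1\Lambda_0+Q_0-c_0$ satisfies $R(-1)<0<R(v_1)$. The function $R$ decreases up to the minimizer of $\Lambda_0$ and increases afterwards.

Put $W=V-(B-A)U/4$. Then $\Lambda_U(V)=e^{-ABU/8}\Lambda_0(W)$. By (3), the cost of a test $d$ followed by the posterior mean is a constant minus the gain
$$G=\mathsf E_0[R_U(W)\,d],\qquad R_U=e^{-ABU/8}(R+c_0)-c_0 .$$
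The function $R_U$ grows at most exponentially, and $R_U\to R$ locally uniformly as $U\to0$. In this limit the test $\{W>v_1\}$ has $G\ge e^{-(v_1^2+o(1))/(2U)}$.

A likelihood ratio test that never rejects has $G=0$. Any other accepts when $W\in[l,r]=[\xi(\delta)-\delta,\ \xi(\delta)+\delta]$ for some $\delta\ge0$, where
$$e^{(A+B)\xi(\delta)/2}=\text{const}\cdot\frac{\sinh(A\delta/2)}{\sinh(B\delta/2)},\qquad\xi(1)=0,$$
and $\xi(0)$ is defined by continuity. This ratio is either constant or strictly monotone in $\delta$. Since $Q_0(1)>Q_0(-1)$, we have $\Lambda_0'(1)>-\Lambda_0'(-1)$, and hence $\xi'(1)<0$. So $\xi$ is strictly decreasing. For small $U$ the left rejection tail can contribute positively to $G$ only on $\{W<-1\}$. There are two cases.

- If $r\ge v_2$, then $G\le\mathsf E_0[R_U(W)^+;\,|W|\ge v_2]\le e^{-(v_2^2-o(1))/(2U)}$.
- If $r<v_2$, then $\delta$ is bounded away from $1$ from below, so $\xi(\delta)\ge\xi_0$ for a fixed $\xi_0>0$. The left tail then contains the interval $(-1,-(r-\xi_0))$, on which $R_U$ is below a negative constant. This subtracts at least $e^{-((r-\xi_0)^2+o(1))/(2U)}$ from $G$, whereas the positive contributions total at most $e^{-(r^2-o(1))/(2U)}$. Both estimates are uniform in $r\in[\xi_0,v_2]$, so $G<0$ for small $U$.

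At $U=0$ we have $G\le0$, because $\xi(0)>0$ implies $R(0)<0$. Since $v_2^2/K'>v_1^2$, for small $\gamma$ the test $\{W>v_1\}$ at energy $\gamma$ has a larger gain than every likelihood ratio test at every energy $U\le K'\gamma$. Let $C$ be its cost. ∎

The factor $K$ is a worst case over scalar priors. Our second theorem describes when no factor is needed, and shows that the restriction to a scalar is essential.

**Theorem 2.** *(i) Fix $U>0$. At energy $U$, the separated triplet minimizes $\mathcal E_e$ at every prescribed value of $\mathcal E_0$ if and only if one of the following holds: $\pi$ is carried by $[0,\infty)$ or by $(-\infty,0]$, or $e^{ax}\pi(dx)$ is symmetric about $0$ for some $a\in\mathbb R$.*

*(ii) In (1) let $x\in\mathbb R^2$ and $w_t\sim\mathcal N(0,I)$, and use squared Euclidean error. Then for every finite $K'$ the property in Theorem 1(ii) holds with a Gaussian prior.*

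*Proof.* (i) For the listed priors $\Lambda_U$ is monotone, or symmetric about $a$. So $Q_U$ is a nondecreasing function of $\Lambda_U$, and the claim follows from (3).

Conversely, let $\pi$ charge both signs, and let $l<r$ satisfy $\Lambda_U(l)=\Lambda_U(r)$. If $Q_U(l)\ne Q_U(r)$, moving a little false alarm probability from one endpoint to the other reduces $\mathcal E_e$. Optimality at all levels therefore forces $\Lambda_U'(l)=-\Lambda_U'(r)$ for every such pair. Differentiating in the threshold shows that $l+r$ is a constant $2a$. Thus $\Lambda_U(a+\cdot)$ is even. By uniqueness of Laplace transforms, $e^{ax-Ux^2/2}\pi(dx)$ is symmetric, and hence so is $e^{ax}\pi(dx)$.

(ii) Let $\pi=\mathcal N(\mu,\Sigma)$ with $\mu\neq0$. Formula (3) holds with $Q_U=|\nabla\Lambda_U|^2/\Lambda_U$. Take $c_e=1$, $c_1=|\mu|^2$ and $c_0=2|\mu|^2$, and write $V=\sqrt U Z$. Taylor expansion at $(U,V)=(0,0)$ gives, as $U\to0$,
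$$\frac{\Lambda_U(V)-1}{\sqrt U}\to\mu\cdot Z,\qquad\frac{c_1\Lambda_U(V)+Q_U(V)-c_0}{\sqrt U}\to g\cdot Z,\qquad g=2|\mu|^2\mu+2\Sigma\mu .$$
The convergence is pointwise. It also holds in $L^1(\mathsf P_0)$, since the derivatives involved are $O(e^{c|V|^2})$ for a constant $c$. The optimum gain is therefore $(|g|\phi(0)+o(1))\sqrt U$.

Any sequence of likelihood ratio tests with $U\to0$ has a subsequence converging almost surely to $\mathbb 1_{\{\mu\cdot Z>t\}}$ for some $t\in[-\infty,\infty]$. The gain of such tests is thus at most $(|g|\phi(0)\cos\vartheta+o(1))\sqrt U$, where $\vartheta$ is the acute angle between $\mu$ and $g$. The required property follows for small $\gamma$ whenever $K'\cos^2\vartheta<1$. For $\Sigma=\mathrm{diag}(1,\epsilon^2)$ and $\mu=(\epsilon^2,\epsilon)$ we have $\cos\vartheta\to0$ as $\epsilon\to0$. ∎

**Remark 1.** With constant gains, $T'=\lceil KT\rceil\le3T$. The separated triplet of Theorem 1(i) needs only the energy and the false alarm probability of its competitor. It uses neither the weights in (2) nor a model for the gains.

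**Remark 2.** Every scalar Gaussian prior is an exponential tilt of a symmetric one, so its $Q_U$ is an increasing function of $\Lambda_U$. The optimum detector of Yilmaz, Moustakides and Wang (2013) is therefore itself a likelihood ratio test, with a threshold that depends on $U_T$. This is implicit in the proof of their Lemma 3. In their model the whole benefit of joint design lies in replacing the threshold $c_0/c_1$.

**Remark 3.** Formula (4) gives the optimum factor exactly, but the only numerical bounds we prove are those of Lemma 1. Spot evaluations of $\theta(A,B)$ suggest that $K\approx2.575$. The examples in Theorem 1(ii) have low energy and very small false alarm probability, so the loss at a given operating point can be much smaller.

**Remark 4.** The error $\mathcal E_e$ charges $x^2$ for a missed signal. Our results do not cover criteria that count estimation errors only after a correct decision, such as those of Moustakides et al. (2012) and Reinhard and Zoubir (2026).
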